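# A Convergent Hierarchy of Clique Partition Bounds for the Minimum Sum Coloring Problem on Chordal and Disk Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard lower bound for the Minimum Sum Coloring Problem (MSCP) partitions the graph into cliques and adds up their chromatic sums. Finding the best such partition is the problem PCMSCP. We determine how far this scheme can be taken. On a hereditary class, the bound is within a constant factor of the chromatic sum if and only if the product of the independence and clique numbers is at least linear in the number of vertices. We then allow each part to be a union of $k$ cliques. The resulting bounds have relative error $O(1/\log k)$, independently of the order and clique number of the graph, on every hereditary class with balanced separators of size $O(\omega^{\delta}n^{1-\delta})$ for some $\delta>0$. This covers chordal graphs, ball graphs in fixed dimension and graphs excluding a fixed minor. The rate is optimal for chordal graphs and for disk graphs, while on bipartite graphs the worst-case error does not tend to zero. Finally, for classes with such separators and polynomially many maximal cliques, chordal graphs among them, we give a polynomial-time approximation scheme for PCMSCP.

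*Keywords:* Minimum Sum Coloring, Lower bounds, Partition into cliques, Separators, Local search.

## 1. Introduction

The Minimum Sum Coloring Problem (MSCP), due to Kubicka and Schwenk [18], asks for a coloring of a graph by positive integers whose sum is as small as possible. It models the average completion time of conflicting unit jobs [3]. The problem is NP-hard, and large instances are treated by heuristics [17]. Their quality can only be certified by lower bounds.

Moukrim, Sghiouer, Lucet and Li [21] obtain such bounds from partial graphs. They partition the vertices into cliques, discard all other edges, and call the search for the best partition PCMSCP. This closes 27 of their 81 benchmark instances, although they also observe that the scheme has limits. Later work improved the heuristics that find the partition [26].

Much less is known about the bound itself. It is exact on cographs, as follows from the Ferrers diagram representation of Epple and Huang [9]. A linear program based on clique inequalities is within a factor 3.591 of the optimum on perfect graphs [14], and a configuration program gives $1.796+\varepsilon$ on chordal graphs [7]. Neither is a bound obtained from a partition. As for PCMSCP, it amounts to maximizing the number of edges inside the cliques, which is NP-hard even on chordal graphs [5]. Repeated extraction of a maximum clique approximates this number within a factor 2 [8], and slightly better when the clique number is bounded [13].

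This paper asks when a partition can certify the chromatic sum, and how complicated its parts must be. We first show that the clique bound is within a constant factor on a hereditary class exactly when the class satisfies, up to a constant, the inequality $\alpha\omega\ge n$ by which Lovász characterized perfect graphs [19].

Our main result concerns parts that are unions of $k$ cliques. On hereditary classes with balanced separators of size $O(\omega^\delta n^{1-\delta})$, the relative error is $O(1/\log k)$. The chromatic sum of a chordal graph or a disk graph is therefore determined, to any fixed precision, by disjoint subgraphs of bounded independence number. For both classes we prove a matching lower bound on the error. This result is structural and does not assert that the bounds can be computed efficiently. The same tools do give a polynomial-time approximation scheme for PCMSCP when the class also has polynomially many maximal cliques.

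Several ingredients are borrowed. We use the histogram argument of Feige, Lovász and Tetali [11], the recursive divisions of Frederickson [12], and the analysis of local search by separators [6, 22]. The closest precedent for our upper bound is the approximation scheme of Halldórsson and Kortsarz for planar graphs [16], which builds on the shifting technique of Baker [2]. In planar graphs the clique number is bounded. Here cliques of all sizes interact, and we apply shifting to the sizes in a greedy clique partition.

Section 2 fixes the notation. Section 3 proves the guarantees for the lower bounds, and Section 4 presents the algorithm for PCMSCP. Section 5 constructs the worst-case instances, and Section 6 concludes. Two verifications are deferred to the Appendix.

## 2. Minimum Sum Coloring Problem

Let $G=(V,E)$ be a graph with $n\ge1$ vertices. We write $\alpha(G)$, $\omega(G)$ and $\chi(G)$ for its independence, clique and chromatic numbers. A *coloring* is a map $c:V\to\{1,2,\dots\}$ that gives different values to adjacent vertices. Its *cost* is $\sum_v c(v)$, and the least cost is the *chromatic sum* $\Sigma(G)$. Logarithms are in base 2.

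If $V$ is partitioned into sets $P$, every coloring of $G$ restricts to a coloring of each $G[P]$. Hence $\sum_P\Sigma(G[P])\le\Sigma(G)$.

**Definition 1.** *A $k$-partition of $G$ is a partition of $V$ in which every part is a union of at most $k$ cliques. We denote by $\Sigma_k(G)$ the maximum of $\sum_P\Sigma(G[P])$ over all $k$-partitions.*

Thus $\Sigma_1(G)\le\Sigma_2(G)\le\dots\le\Sigma(G)$, and $\Sigma_1$ is the bound $\Sigma_{clique}$ of [21]. For a family $\Lambda$ of disjoint cliques, put $e(\Lambda)=\sum_{K\in\Lambda}\binom{|K|}2$, and let $e^*(G)$ be the maximum of $e(\Lambda)$. Then $\Sigma_1(G)=n+e^*(G)$.

For example, join two vertices by an edge and attach two leaves to each. This tree has $\Sigma=9$ but $\Sigma_1=8$.

A class of graphs is *hereditary* if it is closed under taking induced subgraphs.

**Definition 2.** *A hereditary class is separable, with exponent $\delta\in(0,1]$, if there are constants $C\ge1$ and $\beta\in(0,1)$ with the following property. The vertex set of every $h$-vertex graph $H$ in the class splits into sets $U_1,S,U_2$, with no edge between $U_1$ and $U_2$, such that*
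$$|U_1|,|U_2|\le\beta h\qquad\text{and}\qquad |S|\le C\,\omega(H)^{\delta}h^{1-\delta}.$$

Known separator theorems give the following examples.

- Chordal graphs are separable with $\delta=1$, since they have a balanced separator that is a clique [15].
- Intersection graphs of balls [20], or of axis-parallel cubes [23], in $\mathbb R^d$ are separable with $\delta=1/d$ for fixed $d\ge2$. They have balanced separators of size $O(p^{1/d}h^{1-1/d})$ when no point lies in more than $p$ objects, and one may take $p=\omega$. Disk graphs are the case of balls with $d=2$.
- Graphs excluding a fixed minor are separable with $\delta=1/2$, since they have balanced separators of size $O(\sqrt h)$ [1].

We use separability only through the next statement, which is proved in the Appendix.

**Proposition 1.** *For every separable class with exponent $\delta$ there is an integer $\kappa\ge1$ such that, for every $h$-vertex graph $H$ in the class and every $y\ge\omega(H)$:*

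*(a) for each $\eta\in(0,1]$, one can delete at most $\eta h$ vertices so that every component has at most $\kappa\eta^{-1/\delta}y$ vertices;*

*(b) $\chi(H)\le\kappa y$.*

## 3. Lower Bounds for MSCP

Remove a maximum clique from $G$, then a maximum clique from what remains, and so on. We call the removed sets the *greedy cliques*. The *level* $\ell(v)$ of a vertex is the size of its greedy clique. We put $\ell(U)=\sum_{v\in U}\ell(v)$ and $W=\ell(V)$.

**Property 1.** *For every $y\ge 0$, a clique of $G$ contains at most $y$ vertices of level at most $y$. Moreover $W\le2\Sigma_1(G)\le2\Sigma(G)$.*

*Proof.* The sizes of the greedy cliques are nonincreasing. So the vertices of level at most $y$, if there are any, are exactly those remaining when a maximum clique first has size at most $y$. For the second statement, $W$ is the sum of the squared sizes of the greedy cliques. ∎

### 3.1. Partition into cliques

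With $H$ ranging over the nonempty induced subgraphs of $G$, define
$$\lambda(G)=\max_H\frac{|V(H)|}{\alpha(H)\,\omega(H)},\qquad g_k(G)=\max_H\frac{\Sigma(H)}{\Sigma_k(H)}.$$
Lovász proved that $G$ is perfect if and only if $\lambda(G)=1$ [19].

**Theorem 1.** *For every graph $G$ and every $k\ge1$, we have $\lambda(G)/(2k)\le g_k(G)\le8\lambda(G)$.*

*Proof.* Let $H$ have $h$ vertices. In any coloring of $H$, the $j$-th smallest vertex color is at least $j/\alpha(H)$, so $\Sigma(H)\ge h^2/(2\alpha(H))$. A part of a $k$-partition has at most $k\omega(H)$ vertices, so $\Sigma_k(H)\le hk\omega(H)$. This gives the first inequality.

Since $\lambda$ does not increase on induced subgraphs, the second inequality follows if we show $\Sigma(G)\le8\lambda\Sigma_1(G)$, where $\lambda=\lambda(G)$. Give color $i$ to a maximum independent set of the vertices still uncolored. Let $u_i$ be the number of uncolored vertices before this step, and let $x_i=u_i-u_{i+1}$. The cost is $\sum_iu_i$.

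For real $z\in(0,n]$, let $L(z)$ be the $\lceil z\rceil$-th largest of the $n$ vertex levels. The function $L$ is nonincreasing and its integral is $W$. Fewer than $u_i/2$ vertices have level greater than $L(u_i/2)$. Hence, before step $i$, at least $u_i/2$ uncolored vertices have level at most $L(u_i/2)$. They induce a graph with independence number at most $x_i$ and clique number at most $L(u_i/2)$. Therefore
$$u_i\le2\lambda x_iL(u_i/2)\le2\lambda\int_{u_{i+1}}^{u_i}L(z/2)\,dz.$$
Summing over $i$ gives $\Sigma(G)\le4\lambda W\le8\lambda\Sigma_1(G)$. ∎

**Corollary 1.** *On a hereditary class, $\Sigma/\Sigma_1$ is bounded if and only if $\lambda$ is bounded. If $\lambda$ is unbounded, then so is $\Sigma/\Sigma_k$ for every fixed $k$.*

### 3.2. Partition into unions of cliques

We now come to the main result.

**Theorem 2.** *For every separable class with exponent $\delta$ there is a constant $M$ with the following property. Let $G$ belong to the class, let $q\ge1$ be an integer, and put $R=\min\{2^q,\omega(G)\}$. If $k\ge M(qR)^{2/\delta}$, then*
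$$\Sigma_k(G)\ge(1-M/q)\,\Sigma(G).$$
*In particular, $\Sigma_k(G)\ge(1-O(1/\log k))\,\Sigma(G)$ for $k\ge2$, where the implied constant depends only on the class.*

We shall group vertices of comparable levels, split each group by separators, and reassemble optimal colorings of the pieces. For the last step we need to know that an optimal coloring rarely uses large colors.

**Proposition 2.** *If $c$ is a minimum cost coloring of a graph and $d$ is any coloring of it, then $\sum_vc(v)^2\le4\sum_vd(v)^2$.*

*Proof.* Fix an integer $t\ge0$. Recoloring each vertex $v$ such that $c(v)>t$ with $t+d(v)$ gives another coloring. By optimality,
$$\sum_{v:\,c(v)>t}(c(v)-t)\le\sum_{v:\,c(v)>t}d(v).$$
Summing over $t$ yields $\frac12\sum_vc(v)(c(v)+1)\le\sum_vc(v)d(v)$. The Cauchy–Schwarz inequality completes the proof. ∎

Given $q$ and an *offset* $a\in\{0,\dots,q-1\}$, put $y_i=2^{a+iq}$ for $i\ge0$. The *bands* are
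$$B_0=\{v:\ell(v)\le y_0\},\qquad B_i=\{v:y_{i-1}<\ell(v)\le y_i\}\quad(i\ge1).$$
Each band is a union of greedy cliques. Two levels in the same band differ by a factor of at most $R$. We write $n_{>y}$ for the number of vertices of level greater than $y$.

*Proof of Theorem 2.* Let $\kappa$ be given by Proposition 1.

*Step 1: an auxiliary coloring.* For $j\ge0$, the vertices with $2^{j-1}<\ell(v)\le2^j$ can be colored with $\kappa2^j$ colors, by Property 1 and Proposition 1(b). Using consecutive disjoint palettes, we obtain a coloring $d$ of $G$ with
$$d(v)\le4\kappa\,\ell(v)\qquad\text{for all }v.\tag{1}$$

*Step 2: the offset.* Put
$$\varphi(y)=y\,n_{>y}+\frac1y\sum_{v:\,\ell(v)\le y}\ell(v)^2.$$
Summing two geometric series for each vertex gives $\sum_{j\ge0}\varphi(2^j)\le4W$. We can therefore choose the offset so that
$$\sum_i\varphi(y_i)\le4W/q.\tag{2}$$

*Step 3: the partition.* Let $B$ be a nonempty band with smallest level $y$. By Property 1, $\omega(G[B])\le Ry$. Apply Proposition 1(a) with $\eta=1/(q^2R)$. The deleted set $Z_B$ satisfies
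$$\ell(Z_B)\le Ry\,\eta|B|\le\ell(B)/q^2.$$
Add to $Z_B$ every greedy clique that has more than half of its vertices in $Z_B$. This at most doubles $\ell(Z_B)$. Let $Z$ be the union of these sets over all bands, so that
$$\ell(Z)\le2W/q^2.\tag{3}$$

A component of $G[B\setminus Z]$ has at most $\kappa(q^2R)^{1/\delta}Ry$ vertices. A greedy clique that meets the component has all its vertices outside $Z$ in it, and there are at least $y/2$ of these. The component is thus a union of at most
$$2\kappa(q^2R)^{1/\delta}R\le2\kappa(qR)^{2/\delta}$$
cliques. For $M\ge2\kappa$, these components and the singletons of $Z$ form a $k$-partition. Write $H_i=G[B_i\setminus Z]$. Since the chromatic sum is additive over components,
$$\sum_i\Sigma(H_i)\le\Sigma_k(G).\tag{4}$$

*Step 4: joining the bands.* Let $c_i$ be a minimum cost coloring of $H_i$. By Proposition 2 and (1), the number of vertices with $c_i(v)>y_i$ is at most
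$$\frac{64\kappa^2}{y_i^2}\sum_{v\in B_i}\ell(v)^2.$$
As $\omega(H_i)\le y_i$, we can recolor these vertices with the colors $y_i+1,\dots,(\kappa+1)y_i$. Each of their colors increases by at most $\kappa y_i$. The cost therefore rises by at most $64\kappa^3y_i^{-1}\sum_{v\in B_i}\ell(v)^2$.

Now $H_i$ uses no color above $(\kappa+1)y_i$. Add $(\kappa+1)(y_0+\dots+y_{i-1})$ to all its colors. Different bands then use disjoint palettes, and the total cost rises by at most $(\kappa+1)\sum_iy_in_{>y_i}$. By (2) and (4), we have a coloring of $G-Z$ of cost at most
$$\Sigma_k(G)+64\kappa^3\sum_i\varphi(y_i)\le\Sigma_k(G)+256\kappa^3W/q.$$

*Step 5: inserting $Z$.* Replace each color $t$ by $t+\lfloor(t-1)/q\rfloor$. This map is injective, avoids the multiples of $q+1$, and multiplies a color by at most $1+1/q$. Give each $z\in Z$ the color $(q+1)d(z)$. By (1) and (3), the vertices of $Z$ cost at most $16\kappa W/q$. Consequently
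$$\Sigma(G)\le\Big(1+\frac1q\Big)\Big(\Sigma_k(G)+\frac{256\kappa^3W}{q}\Big)+\frac{16\kappa W}{q}\le\Sigma_k(G)+\frac{1057\kappa^3}{q}\,\Sigma(G),$$
where we used $\Sigma_k(G)\le\Sigma(G)$ and $W\le2\Sigma(G)$. So $M=1057\kappa^3$ suffices.

For the last assertion, note that $(qR)^{2/\delta}\le2^{4q/\delta}$. For large $k$, take $q=\lfloor\frac\delta4\log(k/M)\rfloor$. The remaining values of $k$ are covered by enlarging the implied constant. ∎

When the clique number of the class is bounded, as for planar graphs, $R$ is bounded too. Theorem 2 then gives the polynomial rate $O(k^{-\delta/2})$.

## 4. Local search algorithm

### 4.1. General outline

The bands also allow us to approximate $\Sigma_1$ itself. We approximate $e^*$, which is the stronger requirement since $\Sigma_1=n+e^*$.

**Theorem 3.** *Consider a separable class in which the number of maximal cliques is bounded by a polynomial in the number of vertices. For every fixed $\varepsilon>0$, a polynomial-time algorithm finds, for each $G$ in the class, a partition $\Lambda$ into cliques with $e(\Lambda)\ge(1-\varepsilon)e^*(G)$. In particular, PCMSCP has a polynomial-time approximation scheme on the class.*

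The theorem applies to chordal graphs, which have at most $n$ maximal cliques. It also applies to intersection graphs of axis-parallel cubes in $\mathbb R^d$ for fixed $d$, which have at most $n^d$. The algorithm needs neither separators nor a geometric representation. It runs a local search in each band, using only cliques that are not too small for that band.

### 4.2. Local improvement

Fix integers $q,L\ge1$ and put $r=\lceil2\kappa(16Lq)^{1/\delta}L\rceil$. For an integer $s\ge2$, an *$s$-packing* of a graph $H$ is a family of disjoint cliques, each with at least $s$ vertices. A *move* changes an $s$-packing as follows.

1. Remove at most $r$ of its cliques, and let $F$ be the set of all vertices now uncovered.
2. Choose a sequence $Q_1,Q_2,\dots$ of at most $r$ maximal cliques of $H$.
3. Form the sets $K_j=(Q_j\cap F)\setminus(Q_1\cup\dots\cup Q_{j-1})$, and add those with at least $s$ vertices.

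**Proposition 3.** *Let $H$ be an $h$-vertex graph of the class with $\omega(H)\le Ls$. If no move increases the value $e(\mathcal A)$ of an $s$-packing $\mathcal A$, then*
$$e(\mathcal A)\ge(1-1/q)\,e^*(H)-(s-2)h.$$

*Proof.* Write $e^*=e^*(H)$. Let $\mathcal O$ consist of the cliques of size at least $s$ in an optimal partition. A smaller clique has at most $(s-2)/2$ edges per vertex, so $e(\mathcal O)\ge e^*-(s-2)h/2$.

Let $U$ be the set of vertices covered by $\mathcal A$ or $\mathcal O$. An $s$-packing has at least $s/4$ edges per covered vertex, so $|U|\le8e^*/s$. Apply Proposition 1(a) to $H[U]$ with $y=Ls$ and $\eta=1/(16Lq)$. Add to the deleted set every clique of $\mathcal A$ that has more than half of its vertices deleted. The resulting set $Z$ has at most $2\eta|U|\le e^*/(Lqs)$ vertices. Hence at most $Ls|Z|\le e^*/q$ edges of $\mathcal O$ have an end in $Z$.

Each component of $H[U\setminus Z]$ has at most $rs/2$ vertices, and each clique meets at most one component. Fix a component $P$, and let $\mathcal A_P$ be the family of cliques of $\mathcal A$ that meet it. Each of them has at least $s/2$ vertices in $P$, so $|\mathcal A_P|\le r$.

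Let $O_1,O_2,\dots$ be the sets $K\cap P$, with $K\in\mathcal O$, that have at least $s$ vertices, listed by nonincreasing size. There are at most $r$ of them. Consider the move that removes $\mathcal A_P$ and uses maximal cliques $Q_j\supseteq O_j$. Then $P\subseteq F$, so $K_1\cup\dots\cup K_j$ contains $O_1\cup\dots\cup O_j$ for every $j$.

For nonnegative integers $x,x'$ we have $\binom{x'}2-\binom x2\ge x(x'-x)$. Summation by parts therefore gives
$$\sum_j\binom{|K_j|}2-\sum_j\binom{|O_j|}2\ge\sum_j|O_j|\,(|K_j|-|O_j|)\ge0.$$

Each $K\in\mathcal O$ that meets $P$ accounts for at most one discarded set, namely $K\cap P$ itself or the corresponding $K_j$. A discarded set has at most $\binom{s-1}2$ edges. Since the move does not improve $\mathcal A$,
$$e(\mathcal A_P)\ge\sum_{K\in\mathcal O:\,K\cap P\ne\emptyset}\left[\binom{|K\cap P|}2-\binom{s-1}2\right].$$
Summing over $P$ and using $|\mathcal O|\le h/s$, we obtain $e(\mathcal A)\ge e(\mathcal O)-e^*/q-(s-2)h/2$. The result follows. ∎

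### 4.3. The complete algorithm

> **Require:** a graph $G$ of the class; $q=\lceil13/\varepsilon\rceil$ and $L=q2^q$
> **Ensure:** a partition of $G$ into cliques
>
> Compute the greedy cliques and the levels.
> **For** each offset $a\in\{0,\dots,q-1\}$:
> - **For** each nonempty band $B$, with smallest level $y$: set $s=\lceil y/q\rceil+1$, start from the empty $s$-packing of $G[B]$, and apply improving moves until none exists.
> - Let $\Lambda_a$ be the union of these packings, completed by singletons.
>
> **Return** the partition $\Lambda_a$ with largest $e(\Lambda_a)$.

Algorithm 1: Approximation scheme for PCMSCP

*Proof of Theorem 3.* Maximal cliques can be listed in time polynomial in $n$ and in their number [24]. So the greedy cliques can be found in polynomial time, there are $n^{O(r)}$ moves to examine at each step, and each search makes at most $n^2$ improvements.

Write $e^*=e^*(G)$, and let $W'$ be the sum of the levels of the vertices of level at least 2. Since $x^2\le4\binom x2$ for $x\ge2$, we have $W'\le4e^*$.

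Consider the edges inside the cliques of an optimal partition. By Property 1, at most $y_in_{>y_i}$ of them join a vertex of level at most $y_i$ to a vertex of higher level. As $\sum_{j\ge0}2^jn_{>2^j}\le2W'$, some offset satisfies
$$\sum_Be^*(G[B])\ge e^*-2W'/q\ge(1-8/q)\,e^*.$$

In each band, $\omega(G[B])\le2^qy\le Ls$, so Proposition 3 applies. If $y=1$, then $s=2$. Otherwise all levels in $B$ are at least 2, and $(s-2)|B|\le\ell(B)/q$. The terms $(s-2)|B|$ thus sum to at most $W'/q\le4e^*/q$. Also $\sum_Be^*(G[B])\le e^*$. For this offset,
$$e(\Lambda_a)\ge(1-8/q)e^*-e^*/q-4e^*/q\ge(1-\varepsilon)e^*.\qquad∎$$

## 5. Worst-Case Instances

### 5.1. Chordal graphs and disk graphs

The logarithmic rate in Theorem 2 cannot be improved.

**Theorem 4.** *For every $k\ge2$ there is a graph $G$, both chordal and a disk graph, such that*
$$\Sigma_k(G)\le\Big(1-\frac{10^{-6}}{\log k}\Big)\Sigma(G).$$

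The construction has about $\frac12\log k$ scales, each carrying a comparable share of the cost. Every link between consecutive scales is needed to certify the optimum, but a single part cannot contain them all.

Put $D=\lceil\frac12\log(2k)\rceil$, so that $4^D\ge2k$. Take the complete rooted 4-ary tree of depth $D$, and call its nodes *cores*. A core $u$ at depth $i$ has *unit* $\sigma_u=2^{D-i}$. Attach further descendants to each core $u$ as in Table 1, and call the resulting tree $T$. Every node $v$ has a *window* $(a_v,b_v]$ and a *price* $p_v$. The prices are used only in the Appendix.

| Node | Attachment | Window | Price |
|---|---|---|---|
| core $u$ | | $(32,60]$ | 60 |
| early guard, $u$ at depth $<D$ | 43 children of $u$ | $(0,18]$ | 18 |
| early guard, $u$ at depth $D$ | 43 children of $u$ | $(0,21]$ | 21 |
| late guard | 14 children of $u$ | $(19,32]$ | 34 |
| pendant | 15 children of each late guard | $(0,19]$ | 20 |

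Table 1: The nodes associated with a core $u$. Windows and prices are in units of $\sigma_u$.

In the units of $u$, a core child of $u$ has window $(16,30]$ and price 30. Adjacent nodes of $T$ thus have disjoint windows.

To obtain $G$, replace each node $v$ by a clique $Q_v$ with $b_v-a_v$ vertices, and join two cliques completely when their nodes are adjacent. A tree is chordal and is a disk graph, and both properties survive this replacement. Let $c^*$ be the coloring that gives $Q_v$ the integers in its window.

**Proposition 4.** *The coloring $c^*$ has minimum cost.*

The proof is in the Appendix.

*Proof of Theorem 4.* A core $u$, its guards and their pendants contribute at most
$$(28+43\cdot21+14\cdot13+210\cdot19)\,\sigma_u=5103\,\sigma_u$$
vertices, each of color at most $60\sigma_u$. The sum of $\sigma_u^2$ over the cores at any one depth is $4^D$. Hence
$$\Sigma(G)\le306180\,(D+1)\,4^D.\tag{5}$$

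Fix a $k$-partition. We color its parts separately, in two stages, and measure the saving with respect to $c^*$.

*First stage.* For each node $v$ and part $P$, give $Q_v\cap P$ the first $|Q_v\cap P|$ colors of the window of $v$. The saving on $Q_v$ is
$$\tfrac12\Big(|Q_v|^2-\sum_P|Q_v\cap P|^2\Big)\ge0.$$
Call a core $u$ *intact* if some part, its *home*, contains at least $26\sigma_u$ of the $28\sigma_u$ vertices of $Q_u$. A core that is not intact saves at least $\frac12(28^2-28\cdot26)\sigma_u^2=28\sigma_u^2$.

*Second stage.* Suppose that $u$ is intact with home $P$, and that a core child $w$ of $u$ is intact with a different home. Write $\sigma=\sigma_u$ and $J=(18\sigma,19\sigma]$. Then $|Q_w\cap P|\le2\sigma_w=\sigma$, so $Q_w\cap P$ uses no color in $J$. Within $P$, make two changes.

- In the other three core children, raise every color that lies in $J$ by $12\sigma$. This costs at most $36\sigma^2$.
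- In $Q_u$, lower the $\sigma$ colors in $(57\sigma,58\sigma]$ by $39\sigma$, which moves them into $J$. These colors are present because $u$ is intact. This saves $39\sigma^2$.

The net saving is at least $3\sigma_u^2$. We perform this operation once for every such $u$, simultaneously.

We check that each part is still properly colored, working in the units of a core $u$. The operation at its parent can move colors of $Q_u$ from $(36,38]$ to $(60,62]$. Its own operation can move colors from $(57,58]$ to $(18,19]$. These concern different vertices, and the colors on $Q_u\cap P$ remain distinct. So $Q_u$ uses only colors in $(18,19]\cup(32,62]$, and it uses $(18,19]$ only if its depth is less than $D$. Its guards avoid the colors it uses. Its core children use colors in $(9,9.5]\cup(16,31]$, and they have vacated $(18,19]$ in the part where $Q_u$ uses it. There is therefore no conflict.

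*Counting.* Call a core $u$ *good* if $u$ and all its core children are intact and have the same home, and *bad* otherwise. A bad core is not intact, or has a core child that is not intact, or takes part in the second stage as the parent. A core $v$ that is not intact saves $28\sigma_v^2\ge3\sigma_v^2+3(2\sigma_v)^2$, which pays for both itself and its parent. The total saving is thus at least $3\sum_{u\text{ bad}}\sigma_u^2$.

Consider the cores at depth $D$ whose paths to the root contain no bad core. They all have the same home as the root, and their cliques are pairwise nonadjacent. That home is a union of at most $k$ cliques, so there are at most $k$ such cores. The subtree of a core $u$ contains exactly $\sigma_u^2$ cores at depth $D$. Hence
$$\sum_{u\text{ bad}}\sigma_u^2\ge4^D-k\ge4^D/2.$$

By Proposition 4, $\Sigma(G)-\Sigma_k(G)\ge\frac32\,4^D$. Combining this with (5) and $D+1\le3\log k$ proves the theorem. ∎

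**Corollary 2.** *The supremum of $1-\Sigma_k(G)/\Sigma(G)$ over chordal graphs is $\Theta(1/\log k)$. The same holds over disk graphs.*

### 5.2. Classes without small separators

Say that the bounds *converge* on a class if $\inf_G\Sigma_k(G)/\Sigma(G)$ tends to 1 as $k$ grows. Perfection gives a constant factor by Theorem 1, but it does not give convergence.

**Proposition 5.** *For every $k$, the supremum of $\Sigma/\Sigma_k$ over bipartite graphs is at least $33/32$.*

*Proof.* We use a construction of Turowski, Małafiejski and Giaro [25, Section 3]. From a graph $F$ with $h$ vertices they build a bipartite graph $G$, with one bag of vertices for each vertex of $F$, such that $\Sigma(G)=132h-8\alpha(F)$. They also give two functions $f_1,f_2$ on $V(G)$, whose sums on each bag are 124 and 132. For every independent set $I$ of $F$, using $f_1$ on the bags of $I$ and $f_2$ on the others is a coloring of $G$.

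Choose $F$ with girth greater than $2k$ and $\alpha(F)/h$ arbitrarily small [10]. A part $P$ of a $k$-partition of $G$ has at most $2k$ vertices, so the bags that it meets correspond to a forest in $F$. The two sides of this forest give two colorings, whose average on $P$ is $(f_1+f_2)/2$. Hence $\Sigma(G[P])\le\sum_{v\in P}(f_1(v)+f_2(v))/2$, and $\Sigma_k(G)\le128h$. ∎

For classes closed under topological minors, the picture is complete.

**Corollary 3.** *On a class closed under topological minors, the bounds converge if and only if the class excludes some minor.*

*Proof.* If the class excludes a minor, apply Theorem 2. Otherwise it contains every cubic graph, because a cubic minor is also a topological minor. Bollobás [4] showed that there are cubic graphs of arbitrarily large girth with $\alpha\le6n/13$. They satisfy $\Sigma\ge2n-\alpha\ge20n/13$. If the girth exceeds $\max\{3,2k\}$, every part of a $k$-partition induces a forest, so $\Sigma_k\le3n/2$. ∎

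## 6. Conclusion

We have characterized the hereditary classes on which the clique partition bound of [21] is within a constant factor of the chromatic sum. On separable classes, replacing cliques by unions of $k$ cliques makes the bound arbitrarily accurate. For chordal graphs and disk graphs, the worst-case relative error is exactly of order $1/\log k$. On separable classes with polynomially many maximal cliques, PCMSCP has a polynomial-time approximation scheme.

Some questions remain open. Separability is not necessary for convergence, as cographs show, and we have no characterization for general hereditary classes. Theorem 3 does not cover disk graphs, which can have exponentially many maximal cliques. Finally, our constants are far too large for computation, and the value of $\Sigma_k$ for small $k$ on the usual benchmarks remains to be tested.

## 7. Appendix

*Proof of Proposition 1.* Put
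$$\theta=\frac{1+\beta}2,\qquad\mu=\min\{1-\beta,\,1-\theta^\delta\},\qquad\kappa_0=(2C/\mu)^{1/\delta},\qquad N=\kappa_0\eta^{-1/\delta}.$$
Then $CN^{-\delta}=\mu\eta/2$.

Start with the single set $V(H)$. Whenever a current set $X$ has more than $Ny$ vertices, apply Definition 2 to $H[X]$ and replace $X$ by $U_1\cup S$ and $U_2\cup S$. We have
$$|S|\le C(y/|X|)^\delta|X|\le(1-\beta)|X|/2,$$
so each new set has at most $\theta|X|$ vertices. The process therefore terminates, and every vertex and every edge lies in some final set.

The two sets replacing $X$ have total size at most $(1+C(y/|X|)^\delta)|X|$. By induction, the total size of the final sets is at most $h$ times the largest product of these factors along a branch of the recursion. Read backwards, the sets split along a branch have sizes greater than $Ny,\ Ny/\theta,\ Ny/\theta^2,\dots$. The total size is thus at most
$$h\exp\Big(\frac{CN^{-\delta}}{1-\theta^\delta}\Big)\le he^{\eta/2}\le(1+\eta)h.$$

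Delete the vertices that lie in more than one final set. There are at most $\eta h$ of them. Each remaining component lies in a single final set, so it has at most $Ny$ vertices.

For (b), take $\eta=1$. The final sets have size at most $\kappa_0y$ and total size at most $2h$, so $H$ has at most $\kappa_0yh$ edges. The same argument applies to every induced subgraph of $H$, so each of them has a vertex of degree at most $2\kappa_0y$. Hence $\chi(H)\le2\kappa_0y+1\le3\kappa_0y$. Both statements hold with $\kappa=\lceil3\kappa_0\rceil$. ∎

*Proof of Proposition 4.* For a coloring $c$ and a color $t$, let $I_t$ be the set of nodes $v$ such that $t$ appears on $Q_v$. This set is independent in $T$, and
$$\sum_{x\in V(G)}c(x)=\sum_vp_v|Q_v|-\sum_t\sum_{v\in I_t}(p_v-t).$$
Fix $t>0$, and call a node $v$ *active* if $t\in(a_v,b_v]$. It suffices to show that the active nodes form an independent set of maximum weight in $T$ for the weights $p_v-t$.

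Write $x^+=\max\{x,0\}$. For an active node $v$, define its *surplus*
$$s_v=p_v-t-\sum_{w\text{ child of }v}(p_w-t)^+.$$
In the units of the associated core, the surpluses are as follows.

- A pendant has surplus $20-t$.
- An early guard has surplus $18-t$, or $21-t$ at depth $D$.
- A late guard has surplus $34-t-15(20-t)^+$.
- A core has surplus $60-t-14(34-t)^+$.

Each of these is nonnegative on the window of its node.

Give the root an extra edge with no other end, so that each node $v$ has an upward edge. Assign to this edge the value $s_v$ if $v$ is active, the value $(p_v-t)^+$ if the parent of $v$ is active, and 0 otherwise. We claim that the values on the edges at any node $v$ sum to at least $p_v-t$, with equality when $v$ is active.

For an active node, this is the definition of $s_v$. If $t\ge p_v$, it is trivial. If $b_v<t<p_v$, then $v$ is a late guard or a pendant, its parent is active, and its upward edge has value $p_v-t$.

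It remains to treat $t\le a_v$, which is possible only for late guards and cores. For a late guard, the pendants supply $15(20-t)$, which is at least $34-t$ for $t\le19$. For a core, in its own units, Table 2 lists children whose surpluses are sufficient.

| Depth | Range of $t$ | Children used | Inequality |
|---|---|---|---|
| $<D$ | $(0,17]$ | early guards | $43(18-t)\ge60-t$ |
| $<D$ | $(17,20]$ | core children | $4(30-t)\ge60-t$ |
| $D$ | $(0,20]$ | early guards | $43(21-t)\ge60-t$ |
| any | $(20,32]$ | late guards | $14(34-t)\ge60-t$ |

Table 2: Covering the weight of a core before its window.

In the second row, a core child sees the color $2t>34$ in its own units, so its surplus is $30-t$ in the units of its parent. This proves the claim.

The nodes of an independent set are incident with disjoint sets of edges. By the claim, the weight of such a set is at most the sum of all edge values. Every edge of positive value has exactly one active end, so the active nodes attain this sum. Hence $c^*$ has minimum cost. ∎
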